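\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The number of log-concave components needed for\\ posterior contraction in sparse linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Most shrinkage priors are mixtures of log-concave distributions. We determine how many components such a mixture needs. In a Gaussian linear model with known variance, $n$ observations, $p$ predictors and at most $q$ nonzero coefficients, the best worst-case squared contraction rate over mixtures of $K$ log-concave priors, each with an arbitrary hyperprior on its scale, is of order
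$\{q\log(ep/q)+(pq)^{1/2}K^{-1/(2q)}\}/n$.
The loss is the sum of squared estimation and prediction errors. The lower bound needs only bounded sparse eigenvalues. A mixture of Laplace priors attains it for well-conditioned designs, and for Gaussian designs whenever the rate is small. When $p/q\to\infty$, the minimax rate therefore requires, on the logarithmic scale, as many components as there are models of size $q$.
\end{abstract}

\section{Introduction}

Let $y=X\beta^0+\sigma z$, where $X$ is an $n\times p$ matrix, $z\sim N(0,I_n)$ and $\sigma$ is known. The vector $\beta^0$ is $q$-sparse, that is, it has at most $q$ nonzero entries, where $1\le q\le p$. Most priors used for this model have the form
\begin{equation}\label{prior}
(\gamma,\tau)\sim G,\qquad U\mid\gamma,\tau\sim P_\gamma,\qquad \beta=\tau U,
\end{equation}
where $\tau>0$ is a global scale, $\gamma$ is a latent variable, and each component $P_\gamma$ is a log-concave probability measure on $\mathbb R^p$, possibly supported on an affine subspace. We write $\cP_K$ for the class of priors (\ref{prior}) in which $\gamma$ takes at most $K$ values. No symmetry or independence is assumed, and the prior may depend on $X$, $\sigma$ and $q$. The Bayesian lasso (Park \& Casella, 2008) and ridge priors lie in $\cP_1$, whatever the hyperprior on their scale. In a spike-and-slab prior $\gamma$ is the model. In Student's $t$, generalized double Pareto and horseshoe priors it is the vector of local scales.

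Armagan et al.\ (2013) gave a prior mass condition for posterior consistency when $p=o(n)$. They verified it for heavy-tailed priors and, under a much stronger sparsity assumption, for the Laplace prior. They closed by asking for theory that excludes classes of priors. Minimax or nearly minimax rates have since been obtained with point-mass mixtures (Castillo et al., 2015; Gao et al., 2020) and with continuous shrinkage (van der Pas et al., 2016; Song \& Liang, 2023). These priors have at least $\binom pq$ components or a continuum of local scales, and the latent layer is the source of the difficulty in computing with them. Negative results concern particular families: the Laplace prior (Castillo et al., 2015, Theorem 7; Ro\v ckov\'a, 2023), certain normal scale mixtures (Bhattacharya et al., 2016), $g$-priors (Sparks et al., 2015) and, in function estimation, Gaussian priors (Agapiou \& Wang, 2024). They leave open whether a much smaller latent layer, with well-chosen components, could do as well as a search over all models.

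Our main result is that it cannot, together with the exact rate of exchange. Put
\begin{equation}\label{rate}
R=q\log(ep/q)+(pq)^{1/2}K^{-1/(2q)},\qquad \|v\|_X^2=\|v\|^2+\|Xv\|^2/n .
\end{equation}
Under the design conditions of \S2, the best worst-case squared posterior radius over $\cP_K$ in the norm $\|\cdot\|_X$ is of order $\sigma^2R/n$, for every $K$. For the well-conditioned designs of Armagan et al.\ (2013) this norm is equivalent to the Euclidean norm. Thus $e^{O(q)}$ components do no better in order than one, and the minimax rate is attainable exactly when $K^{1/q}$ is at least of order $(p/q)/\log^2(ep/q)$. For Gaussian designs with $q\log(ep/q)=o(n)$, consistency in $\|\cdot\|_X$ is attainable exactly when $pqK^{-1/q}=o(n^2)$.

To exclude a single prior it is enough to find one bad signal. For a mixture, each component must be shown to fail at all but a very small fraction of the supports, and that fraction must be found up to a factor $e^{O(q)}$. We do so by counting shattered sets of coordinates. The use of shattering to find cubes in projections of convex sets comes from Pajor (1985) and Mendelson \& Vershynin (2003). Our reduction to ratios of prior masses is a variant of a device of Castillo (2008), and the upper bounds use the shift of Laplace densities found in Castillo et al.\ (2015) and Gao et al.\ (2020).

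\section{Necessary and Sufficient Conditions for Posterior Contraction}

Given $K$, let $N=\min\{p,\max(q,\lfloor qK^{1/q}/e\rfloor)\}$, and split the predictors into $N$ nonempty groups of size at most $g=\lceil p/N\rceil$. A \emph{block} is a union of $q$ groups. Every set of at most $q$ predictors lies in a block. The number of blocks is $\binom Nq\le\min\{K,(ep/q)^q\}$, and
\begin{equation}\label{g}
g\le\max(2,\,4epK^{-1/q}/q),\qquad qg^{1/2}\le4R .
\end{equation}
We use the following assumptions, with a constant $\Lambda\ge1$:
\begin{enumerate}
\item[](D1) $\|Xv\|\le\Lambda n^{1/2}\|v\|$ for all $q$-sparse $v$;
\item[](D2) $\|Xv\|\le\Lambda n^{1/2}g^{1/4}\|v\|$ for all $v$ supported on a block;
\item[](D3) $\|v_S\|\le\Lambda n^{-1/2}\|Xv\|+\|v\|_1/(24q^{1/2})$ for all $v\in\mathbb R^p$ and all $S$ with $|S|\le q$.
\end{enumerate}
The lower bounds need only (D1). Assumption (D3) is a robust null space property (Foucart \& Rauhut, 2013). All three hold if $X$ is \emph{well conditioned}, meaning that $p\le n$ and the singular values of $n^{-1/2}X$ lie in $[1/\Lambda,\Lambda]$. They also hold with high probability, with $\Lambda=3$, if $X$ has independent $N(0,1)$ entries and $R/n$ is below an absolute constant; see the proof of Corollary~\ref{cons}.

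Throughout, $c$ and $C$ are positive constants that depend only on $\Lambda$ and may change from line to line. Let $B(x,\epsilon)=\{\beta:\|\beta-x\|_X\le\epsilon\}$, let $1_S$ be the indicator vector of $S$, and let $P^\tau$ be the law of $\tau U$ when $U\sim P$. In (\ref{prior}), $\gamma$ takes values in a Polish space and $P_\gamma$ is a Borel kernel.

\begin{lemma}\label{ratio}
For every design, prior $\Pi$, vector $\beta^0$ and Borel set $B$,
\[
E_{\beta^0}\Pi(B\mid y)\le\left[\frac{2\,\Pi(B)}{\int\exp\{-\|X(\beta-\beta^0)\|^2/\sigma^2\}\,\Pi(d\beta)}\right]^{1/3}.
\]
\end{lemma}

Contraction thus requires that doubling a ball around the truth does not increase its prior mass too much. A log-concave measure has this property at few sparse vectors, even if it is rescaled separately for each of them.

\begin{lemma}\label{doubling}
Assume (D1). Let $t\ge q$, $\epsilon>0$ and $a>100\epsilon$. For a log-concave $P$, let $\cL_t(P)$ be the family of sets $S$ of size $q$ such that, for some $\tau>0$,
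\begin{equation}\label{dbl}
0<P^\tau\{B(a1_S,2\epsilon)\}\le e^tP^\tau\{B(a1_S,\epsilon)\}.
\end{equation}
Then $|\cL_t(P)|\le(Ct/q)^{2q}$. If $P$ is Gaussian, then $|\cL_t(P)|\le(Ct/q)^{q}$.
\end{lemma}

\begin{theorem}\label{list}
Assume (D1). Let $T\ge q$, $\epsilon=\sigma(T/n)^{1/2}$ and $a>100\epsilon$. Attach to each log-concave $P$ the list $\cL(P)=\cL_{8T}(P)$, which contains at most $(CT/q)^{2q}$ supports. For every prior (\ref{prior}) and every $S$ of size $q$,
\[
E_{a1_S}\,\Pi\{\beta\in B(a1_S,\epsilon),\ S\notin\cL(P_\gamma)\mid y\}\le e^{-T}.
\]
\end{theorem}

The lists do not depend on $y$. Theorem~\ref{list} says that a posterior can be accurate only if its latent variable has already reduced the candidates for the true model to a short list, however strong the signal is. We now apply it to several classes of priors, beginning with the construction that shows it to be sharp.

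\subsection{Mixtures of Laplace Priors}

Choose a block $J$ uniformly at random. Set $\beta_j=0$ for $j\notin J$, and draw the other coefficients independently from the density $(2s)^{-1}\exp(-|\beta_j|/s)$. This prior belongs to $\cP_K$. For $K=1$ it is the usual Laplace prior, and for $g=1$ it is a spike-and-slab prior.

\begin{theorem}\label{upper}
Assume (D1)--(D3). There is a constant $C_0$, depending only on $\Lambda$, such that for $T\ge C_0R$ and $s=\sigma\{q/(nT)\}^{1/2}$ the above prior satisfies
\[
E_{\beta^0}\Pi(\|\beta-\beta^0\|_X^2>C\sigma^2T/n\mid y)\le3e^{-cT}
\]
for every $q$-sparse $\beta^0$.
\end{theorem}

\subsection{Mixtures of Log-concave Priors}

Define the worst-case posterior radius
\[
\epsilon(\Pi)=\inf\bigl[\epsilon:\ E_{\beta^0}\Pi\{B(\beta^0,\epsilon)\mid y\}\ge1/2\text{ for all $q$-sparse }\beta^0\bigr].
\]

\begin{theorem}\label{main}
Under (D1)--(D3), with $R$ as in (\ref{rate}),
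\[
c\,\sigma^2R/n\le\inf_{\Pi\in\cP_K}\epsilon(\Pi)^2\le C\sigma^2R/n .
\]
The lower bound holds under (D1) alone. Moreover, assume (D1), let $q\le T\le c(pq)^{1/2}K^{-1/(2q)}$, and take $\epsilon$ and $a$ as in Theorem~\ref{list}. Then every $\Pi\in\cP_K$ satisfies $E_{a1_S}\Pi\{B(a1_S,\epsilon)\mid y\}\le e^{-T}$ for all but a fraction $2^{-q}$ of the sets $S$ of size $q$.
\end{theorem}

If $p/q\to\infty$, a squared radius within a factor $(p/q)^{o(1)}$ of $\sigma^2q\log(ep/q)/n$ therefore requires $\log K\ge\{1-o(1)\}\log\binom pq$. There is also an exact threshold for strong consistency, by which we mean that $\Pi_n\{B(\beta_n^0,\epsilon)\mid y_n\}\to1$ almost surely for every $\epsilon>0$.

\begin{corollary}\label{cons}
Let $\sigma$ be fixed, let $q_n\log(ep_n/q_n)=o(n)$, and let $X_n$ have independent $N(0,1)$ entries. For almost every sequence of designs, the following are equivalent:
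\begin{enumerate}
\item some sequence $\Pi_n\in\cP_{K_n}$ is strongly consistent at every sequence of $q_n$-sparse vectors with entries in $[-1,1]$;
\item $p_nq_nK_n^{-1/q_n}=o(n^2)$.
\end{enumerate}
\end{corollary}

\subsection{Normal Scale Mixtures}

Gaussian components are often preferred because they are conjugate. They give a different exchange rate.

\begin{theorem}\label{gauss}
Let $R'=q\log(ep/q)+pK^{-1/q}$. Under (D1), every $\Pi\in\cP_K$ with Gaussian components, of arbitrary means and possibly singular covariances, has $\epsilon(\Pi)^2\ge c\sigma^2R'/n$. If $X$ is well conditioned, some such prior has $\epsilon(\Pi)^2\le C\sigma^2R'/n$.
\end{theorem}

\subsection{Priors with Continuous Hyperparameters}

When $\gamma$ takes infinitely many values, the information that it acquires replaces $\log K$.

\begin{corollary}\label{info}
In the setting of Theorem~\ref{list}, suppose that $T\le c(pq)^{1/2}$. Draw $S$ uniformly among sets of size $q$, generate $y$ with $\beta^0=a1_S$, and draw $(\gamma^*,\beta^*)$ from the posterior under any prior (\ref{prior}). If $\alpha=\pr\{\beta^*\in B(a1_S,\epsilon)\}$, then the mutual information between $S$ and $\gamma^*$ is at least
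\[
(\alpha-e^{-T})\,q\log(c^2pq/T^2)-\log2 .
\]
\end{corollary}

If $\alpha\to1$, $p/q\to\infty$, $T\to\infty$ and $T\le q(p/q)^{o(1)}$, this bound is a fraction $1-o(1)$ of the entropy of $S$. In this sense the local scales of a nearly minimax continuous shrinkage prior must carry out model selection. A few smooth hyperparameters cannot do so.

\begin{corollary}\label{hyper}
In the setting of Theorem~\ref{list}, let $a=1$, so that $\epsilon<1/100$. Suppose that $\tau=1$, $\gamma\in[0,1]^h$, and $P_\gamma$ has a log-concave density $f_\gamma$ that is positive on $[-2,2]^p$ and satisfies $|\log f_\gamma-\log f_{\gamma'}|\le L\|\gamma-\gamma'\|_\infty$ there, where $L\ge1$. For every hyperprior, at most $\lceil L\rceil^h(CT/q)^{2q}$ sets $S$ of size $q$ satisfy $E_{1_S}\Pi\{B(1_S,\epsilon)\mid y\}>e^{-T}$.
\end{corollary}

When $L$ is polynomial in $p$ and $h=O(q/\log p)$, this is the bound for a single component with a larger constant.

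\subsection{Euclidean Loss and Data-dependent Weights}

For $p>n$ the norm $\|\cdot\|_X$ can be much stronger than the Euclidean norm. For finite mixtures without scale hyperpriors, the lower bound holds in Euclidean loss up to a logarithmic factor. It also covers empirical Bayes and any other rule for choosing among the components.

\begin{theorem}\label{euclid}
Assume (D1). Let $P_1,\ldots,P_K$ be log-concave priors, and let $Q(\cdot\mid y)=\sum_kw_k(y)P_k(\cdot\mid y)$ for arbitrary measurable probability weights $w_k(y)$. For some $q$-sparse $\beta^0$,
\[
E_{\beta^0}Q\left[\|\beta-\beta^0\|^2\le\frac{c\sigma^2}{n}\left\{q\log\frac{ep}q+\frac{(pq)^{1/2}K^{-1/(2q)}}{(1+q^{-1}\log K)^{1/2}}\right\}\,\middle|\,y\right]<\frac12 .
\]
\end{theorem}

\section{Final Remarks}

The upper bounds use $q$ and $\sigma$ to set the prior, and we have not considered adaptation to them. The lower bounds concern the ordinary likelihood. Raising it to a large power changes the problem, since the Laplace prior then behaves like the lasso (Dalalyan et al., 2018).

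Our bounds measure the size of the latent layer and are not bounds on running time. They exclude priors whose components can be enumerated cheaply, but a sampler may explore a very large latent space efficiently, as it does for product priors under orthogonal designs.

For designs that are not well conditioned, Theorems~\ref{upper} and \ref{euclid} determine the squared Euclidean radius of finite mixtures only up to the factor $(1+q^{-1}\log K)^{1/2}$. We do not know whether this factor is needed.

\section{Technical Details}

Replacing $\beta$, $X$ and $y$ by $n^{1/2}\beta/\sigma$, $n^{-1/2}X$ and $y/\sigma$, we may work with $y=X\beta^0+z$, $\|v\|_X^2=\|v\|^2+\|Xv\|^2$ and $\epsilon^2=T$, and omit the powers of $n$ in (D1)--(D3). We do so except in the proofs of the corollaries. Write $\delta=\beta-\beta^0$.

A probability measure $P$ is log-concave if $P\{\theta A+(1-\theta)B\}\ge P(A)^\theta P(B)^{1-\theta}$ for all compact $A,B$ and $0<\theta<1$. Equivalently, it has a log-concave density on the affine hull of its support. The class is closed under linear maps, convolution, and reweighting by log-concave functions (Pr\'ekopa, 1973; Borell, 1974). A finite family of sets $\cF$ \emph{shatters} $I$ if every subset of $I$ equals $S\cap I$ for some $S\in\cF$. Pajor's (1985) lemma states that $\cF$ shatters at least $|\cF|$ sets, the empty set included.

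\begin{proof}[Proof of Lemma~\ref{ratio}]
Let $Z=\int e^{-\|X\delta\|^2}d\Pi$ and $w=Z^{-1}\int X\delta\,e^{-\|X\delta\|^2}d\Pi$. By Jensen's inequality,
\[
\int e^{\ip z{X\delta}-\|X\delta\|^2/2}d\Pi\ge Ze^{\ip zw+\|w\|^2/2}\ge Ze^{-\zeta^2/2},
\]
where $\zeta=\ip zw/\|w\|$ is standard normal, or $\zeta=0$ if $w=0$. The same integral over $B$, say $J_B$, has expectation $\Pi(B)$. Since $\Pi(B\mid y)\le\Pi(B\mid y)^{1/3}$, H\"older's inequality gives
\[
E\,\Pi(B\mid y)\le Z^{-1/3}(EJ_B)^{1/3}(Ee^{\zeta^2/4})^{2/3}\le\{2\Pi(B)/Z\}^{1/3}.\qedhere
\]
\end{proof}

The next lemma contains the counting argument.

\begin{lemma}\label{count}
Let $U$ be a log-concave random vector in $\mathbb R^p$ whose coordinate variances $s_j^2$ have sum at most $V$. Let $a,\rho>0$ and $H\ge q$, and let $\cF$ be a family of sets of size at most $q$ such that $\pr(\|U-a1_S\|\le\rho)\ge e^{-H}$ for all $S\in\cF$. Put $d_0=(50\rho/a)^2$ and $A=H^2V/(a^2q^3)$, and suppose that $A\ge1$. Then, with $C_1=900e^4$,
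\[
|\cF|\le(C_1A)^q\max\{1,p/(qA)\}^{\lfloor d_0\rfloor}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{count}]
Shattered sets have size at most $q$. We first show that a shattered set $I$ of size $d>d_0$ satisfies
\begin{equation}\label{spread}
s:=\max_{j\in I}s_j\ge ad/(30H).
\end{equation}
Let $W$ be independent of $U$, with density $\kappa\exp(-H\|w\|/\rho)$ on $\mathbb R^I$. Its norm has a gamma distribution, and its coordinates have variance $(d+1)\rho^2/H^2\le2d\rho^2/H^2$. The density $f$ of $U_I+W$ is log-concave and attains its maximum $M\le\kappa$ at some point $u_0$.

Because $I$ is shattered, every vertex $v$ of the cube $[0,a]^I$ satisfies $\pr(\|U_I-v\|\le\rho)\ge e^{-H}$. Hence $f(v)\ge\kappa e^{-2H}\ge Me^{-2H}$, and by log-concavity this bound holds on the whole cube. Take $\theta=d/(2H)\le1/2$. Then $f\ge Me^{-d}$ on $(1-\theta)u_0+\theta[0,a]^I$, so $Me^{-d}(\theta a)^d\le1$.

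The entropy of $f$ is at least $-\log M$, and at most that of a Gaussian vector with independent coordinates of variance $s^2+2d\rho^2/H^2$. Thus $M\ge\{2\pi e(s^2+2d\rho^2/H^2)\}^{-d/2}$. The two bounds on $M$ give
\[
s^2\ge\frac{d^2}{H^2}\left(\frac{a^2}{8\pi e^3}-\frac{2\rho^2}{d}\right)\ge\frac{a^2d^2}{H^2}\left(\frac1{505}-\frac1{1250}\right)\ge\frac{a^2d^2}{900H^2},
\]
which is (\ref{spread}).

Now order the coordinates of any shattered set by increasing variance. Its initial segments are shattered, so its $i$th standard deviation is at least $ai/(30H)$ whenever $i>d_0$. The set is therefore the union of a set of some size $i\le\lfloor d_0\rfloor$ and a set $I'$ of size $k\le q-i$ with
\[
\prod_{j\in I'}s_j^2\ge\{a/(30H)\}^{2k}(k!)^2 .
\]
The sum of $\prod_{j\in I'}s_j^2$ over all sets of size $k$ is at most $V^k/k!$. So there are at most $(900A)^k(q^k/k!)^3$ choices of $I'$. There are at most $(p/q)^iq^i/i!$ choices of the first set. By Pajor's lemma,
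\[
|\cF|\le\sum_{i\le\min(\lfloor d_0\rfloor,q)}\ \sum_{k\le q-i}\Bigl(\frac pq\Bigr)^i(900A)^k\,\frac{q^i}{i!}\Bigl(\frac{q^k}{k!}\Bigr)^3
\le900^qe^{4q}\max_{i\le\lfloor d_0\rfloor}\Bigl(\frac pq\Bigr)^iA^{q-i}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{doubling}]
Suppose that the list is nonempty. For each $S$ in it, put $x_S=a1_S$ and choose $\tau_S$ satisfying (\ref{dbl}). The function $u\mapsto\log P^{\tau_S}\{B(x_S,u\epsilon)\}$ is nondecreasing and concave, so (\ref{dbl}) implies
\begin{equation}\label{growth}
P^{\tau_S}\{B(x_S,u\epsilon)\}\le e^{tu}P^{\tau_S}\{B(x_S,\epsilon)\}\qquad(u\ge0).
\end{equation}
Let $S_0$ have the largest $\tau_S$. After rescaling $P$ we may assume that $\tau_{S_0}=1$. Put $x_0=x_{S_0}$, $m_0=P\{B(x_0,\epsilon)\}>0$, $D(\beta)=\|\beta-x_0\|_X/\epsilon$ and $\ell=2\Lambda aq^{1/2}/\epsilon$. Then $\ell\ge1$, and $\|x_S\|_X\le\ell\epsilon$ for all $S$ by (D1).

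We first localize $P$ near $x_0$. Define the log-concave probability measure $\mu=Z^{-1}e^{-2tD}P$. By (\ref{growth}), for $u\ge0$,
\begin{equation}\label{tail}
\int_{D\ge u}e^{-2tD}dP\le\int_u^\infty2te^{-2tv}P(D\le v)\,dv\le2m_0e^{-tu}.
\end{equation}
Thus $e^{-2t}m_0\le Z\le2m_0$ and $\mu(D\ge u)\le2e^{2t-tu}$. As $t\ge1$, it follows that $\mu(D\ge3+u)\le e^{-u}$, and so $\int D^2d\mu\le17$. The coordinate variances of $\mu$ therefore have sum at most $V=17\epsilon^2$.

Next we bring the other scales back to this one. Fix $S$ in the list and write $\theta=\tau_S\le1$. Since $\theta B(x_0,\epsilon)\subset B(x_S,3\ell\epsilon)$, inequality (\ref{growth}) gives
\[
P\{B(x_S/\theta,\epsilon/\theta)\}=P^\theta\{B(x_S,\epsilon)\}\ge e^{-3t\ell}m_0 .
\]
The ball $B_S=B\{x_S+(1-\theta)x_0,2\epsilon\}$ contains $\theta B(x_S/\theta,\epsilon/\theta)+(1-\theta)B(x_0,\epsilon)$. By log-concavity, $P(B_S)\ge e^{-3t\ell}m_0$. On $B_S$ we have $D\le4\ell$, and hence
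\[
\mu(B_S)\ge e^{-11t\ell}/2\ge e^{-H},\qquad H=12t\ell .
\]

Let $U$ be a draw from $\mu$ with its coordinates in $S_0$ set to zero. Then $\pr(\|U-a1_{S\setminus S_0}\|\le2\epsilon)\ge e^{-H}$ for every $S$ in the list. Apply Lemma~\ref{count} to the family $\cF$ of sets $S\setminus S_0$, with $\rho=2\epsilon$. Here $H\ge q$, $d_0<1$ and $A=17(24\Lambda t/q)^2\ge1$. Each member of $\cF$ arises from at most $2^q$ sets $S$, so $|\cL_t(P)|\le(2C_1A)^q\le(Ct/q)^{2q}$.

If $P$ is Gaussian, define $\mu$ with the weight $e^{-tD^2}$ instead, so that $\mu$ and $U$ are Gaussian. This weight is at most $e^te^{-2tD}$. By (\ref{tail}), $e^{-t}m_0\le Z\le2e^tm_0$, and the bounds on $\mu(D\ge u)$ and on the variances are unchanged. Now $\mu(B_S)\ge e^{-H}$ with $H=21t\ell^2$.

Let $I$ be shattered by $\cF$, with size $d\ge1$ and largest variance $s^2$. By averaging over signs, some $\omega\in\{-1,1\}^I$ has $\mathrm{var}\ip\omega{U_I}\le ds^2$. On the balls of radius $2\epsilon$ around two opposite vertices of $[0,a]^I$, chosen according to $\omega$, the values of $\ip\omega\cdot$ differ by at least $ad-4\epsilon d^{1/2}\ge ad/2$. On one of these balls $\ip\omega\cdot$ is therefore at least $ad/4$ from its mean. The Gaussian tail bound gives $s^2\ge a^2d/(32H)$. Ordering the coordinates as in Lemma~\ref{count}, we find that the number of shattered sets of size $k$ is at most
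\[
(32HV/a^2)^k/(k!)^2\le(Ct/q)^k(q^k/k!)^2 .
\]
Summing over $k\le q$ and using Pajor's lemma gives $|\cL_t(P)|\le(2e^2Ct/q)^q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{list}]
The size of the list is given by Lemma~\ref{doubling}. Fix $S$ and let $\beta^0=a1_S$. The event $S\in\cL(P_\gamma)$ is the projection of a Borel set of pairs $(\gamma,\tau)$, so it is universally measurable. If its complement has prior probability zero, there is nothing to prove. Otherwise let $\Pi'$ be the prior conditioned on the complement. The posterior probability in the theorem is at most $\Pi'\{B(\beta^0,\epsilon)\mid y\}$.

No component of $\Pi'$ satisfies (\ref{dbl}) with $t=8T$. Integrating over the components, and using $\|X\delta\|^2\le4T$ on $B(\beta^0,2\epsilon)$, we obtain
\[
\Pi'\{B(\beta^0,\epsilon)\}\le e^{-8T}\Pi'\{B(\beta^0,2\epsilon)\}\le e^{-4T}\int e^{-\|X\delta\|^2}d\Pi' .
\]
By Lemma~\ref{ratio} the required expectation is at most $(2e^{-4T})^{1/3}\le e^{-T}$.
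\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
In the present units the Laplace rate is $\lambda=(T/q)^{1/2}$. By (\ref{g}), $T\ge C_0qg^{1/2}/4$. We take $C_0\ge4$, so that $gq/\lambda^2\le T$ and there are at most $e^T$ blocks. Let $S$ be the support of $\beta^0$, and let $\|v\|_{(q)}$ be the Euclidean norm of the $q$ entries of $v$ that are largest in absolute value. Taking a $1/2$-net on each coordinate sphere gives a set $\cN$ of $q$-sparse unit vectors with $|\cN|\le(5ep/q)^q$ and $\|v\|_{(q)}\le2\max_{u\in\cN}\ip uv$ for all $v$.

Put $\xi=X^{\mathrm T}z$, and let $\mathcal E$ be the event that $\|\xi\|_{(q)}\le T^{1/2}/8$ and $\|\xi_J\|^2\le\lambda^2T$ for every block $J$. By (D1), the first condition fails with probability at most $|\cN|\exp\{-T/(512\Lambda^2)\}$. The variable $\|\xi_J\|$ has mean at most $\Lambda(gq)^{1/2}\le\lambda T^{1/2}/2$ when $C_0$ is large, and by (D2) it is a $\Lambda g^{1/4}$-Lipschitz function of $z$. By Gaussian concentration, the condition on $\xi_J$ fails with probability at most $\exp\{-T^2/(8\Lambda^2qg^{1/2})\}\le e^{-2T}$. For large $C_0$, therefore, $\pr(\mathcal E^c)\le2\exp\{-T/(1024\Lambda^2)\}$.

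Define $\psi(x)=\min(x^2,\lambda|x|)$ and
\[
F(\delta)=\tfrac14\|X\delta\|^2+\tfrac12T^{1/2}\|\delta\|_{(q)}+\tfrac18\sum_j\psi(\delta_j).
\]
We show that, on $\mathcal E$,
\begin{equation}\label{moment}
\int e^{F(\delta)}\,\Pi(d\beta\mid y)\le e^{CT}.
\end{equation}

Let $\Pi_J$ be the prior law of $\delta$ given the block $J$. Let $\nu_J$ be the product measure whose $j$th factor is the centred Laplace law of rate $\lambda$ if $j\in J$, and an atom of weight $e^{-\lambda|\beta_j^0|}$ at $-\beta_j^0$ if $j\notin J$. The triangle inequality in each coordinate gives
\begin{equation}\label{shift}
\Pi_J\le e^{-\lambda\|\beta^0\|_1+2\lambda\|\delta_S\|_1}\nu_J\quad\text{for all }J,\qquad
\Pi_J\ge e^{-\lambda\|\beta^0\|_1}\nu_J\quad\text{if }J\supset S .
\end{equation}
For $J\supset S$, $\nu_J$ is a centred probability measure with $\int\|X\delta\|^2d\nu_J\le2\Lambda^2gq/\lambda^2\le2\Lambda^2T$. Keeping one such block and using Jensen's inequality,
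\begin{equation}\label{denom}
\int e^{\ip\xi\delta-\|X\delta\|^2/2}d\Pi\ge\exp\{-\lambda\|\beta^0\|_1-(1+\Lambda^2)T\}.
\end{equation}

For the numerator, let $\xi'$ be $\xi$ with its $q$ largest entries in absolute value set to zero. On $\mathcal E$ we have $\|\xi'\|_\infty\le\lambda/8$ and
\begin{equation}\label{expo}
F(\delta)+\ip\xi\delta-\tfrac12\|X\delta\|^2+2\lambda\|\delta_S\|_1
\le-\tfrac14\|X\delta\|^2+6T^{1/2}\max_{u\in\cN}\ip u\delta+\ip{\xi'}\delta+\tfrac18\sum_j\psi(\delta_j).
\end{equation}
The right side of (D3) is the support function of the compact convex set of vectors $X^{\mathrm T}w+b$ with $\|w\|\le\Lambda$ and $\|b\|_\infty\le1/(24q^{1/2})$. Every $u\in\cN$ therefore has this form, and (D2) gives $\|b_J\|\le1+\Lambda^2g^{1/4}\le2\Lambda^2g^{1/4}$. Put $\eta=\xi'+6T^{1/2}b$, which depends on $u$. Then
\[
\|\eta\|_\infty\le3\lambda/8,\qquad\|\eta_J\|^2/\lambda^2\le2T+288\Lambda^4qg^{1/2}\le CT .
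\]
Since $6T^{1/2}\ip w{X\delta}-\|X\delta\|^2/4\le36\Lambda^2T$, the exponential of (\ref{expo}) is at most
\[
e^{36\Lambda^2T}\sum_{u\in\cN}\prod_je^{Y_j},\qquad Y_j=\eta_j\delta_j+\psi(\delta_j)/8,\qquad|Y_j|\le\lambda|\delta_j|/2 .
\]
Under $\nu_J$, each factor with $j\notin J$ has integral at most one. For $j\in J$, use $e^Y\le1+Y+Y^2e^{|Y|}/2$ and $Y_j^2/2\le\eta_j^2\delta_j^2+\lambda|\delta_j|^3/64$. Integration against the Laplace density then bounds the integral of $e^{Y_j}$ by $1+(2+16\eta_j^2)/\lambda^2$. The product over $j$ is at most $\exp\{(2gq+16\|\eta_J\|^2)/\lambda^2\}\le e^{CT}$. Sum over $\cN$, average over $J$ using (\ref{shift}), and divide by (\ref{denom}). This proves (\ref{moment}).

By Markov's inequality there is a constant $C_2\ge1$ such that $\Pi(F>C_2T\mid y)\le e^{-T}$ on $\mathcal E$. If $F(\delta)\le C_2T$, then $\|X\delta\|^2\le4C_2T$ and $\|\delta\|_{(q)}\le2C_2T^{1/2}$. Each entry outside the $q$ largest then has $|\delta_j|\le2C_2\lambda$, and so $\delta_j^2\le2C_2\psi(\delta_j)$. Hence $\|\delta\|^2\le20C_2^2T$, and the theorem follows.
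\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The upper bound is Theorem~\ref{upper} with $T$ a sufficiently large multiple of $R$.

If $q\le T\le c(pq)^{1/2}K^{-1/(2q)}$ and $c$ is small, the $K$ lists of Theorem~\ref{list} together contain at most $K(CT/q)^{2q}\le2^{-q}(p/q)^q\le2^{-q}\binom pq$ sets. This proves the last assertion. Since $e^{-T}<1/2$, it also shows that $\epsilon(\Pi)^2\ge c(pq)^{1/2}K^{-1/(2q)}$ whenever this quantity is at least $q$.

It remains to prove the bound $cq\log(ep/q)$, which also covers the case where that quantity is less than $q$. This is the classical minimax bound, and we give the argument for any data-dependent probability measure $Q(\cdot\mid y)$. The Euclidean unit ball contains $m\ge e^4$ vectors that are $q$-sparse and more than $c$ apart, with $\log m\ge cq\log(ep/q)$. This follows from Massart (2007, Lemma 4.10) with sparsity $\min(q,\lfloor p/4\rfloor)$; when $q\log(ep/q)$ is bounded, 55 points on an axis suffice. Multiply these vectors by $\{\log m/(2\Lambda^2)\}^{1/2}$ to obtain $x_1,\ldots,x_m$. They are the centres of disjoint Euclidean balls $B_i$ of squared radius $cq\log(ep/q)$. For some $i$, $E_0Q(B_i\mid y)\le1/m$. The Cauchy--Schwarz inequality and (D1) give
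\begin{equation}\label{minimax}
E_{x_i}Q(B_i\mid y)\le(e^{\|Xx_i\|^2}/m)^{1/2}\le m^{-1/4}<1/2 .
\end{equation}
As $\|\cdot\|\le\|\cdot\|_X$, the lower bound follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cons}]
An $n\times k$ standard Gaussian matrix has norm at most $n^{1/2}+k^{1/2}+u$ and, if $k\le n$, smallest singular value at least $n^{1/2}-k^{1/2}-u$, except with probability $2e^{-u^2/2}$ (Foucart \& Rauhut, 2013, Ch.~9). Take $k=\min(p,96^2q)$. If $q\log(ep/q)/n$ is small, a union bound shows that, except with probability $e^{-cn}$, all submatrices of $n^{-1/2}X$ with $k$ columns have singular values in $[1/2,2]$. This gives (D1). Split any $v$ into pieces $v^{(0)},v^{(1)},\ldots$ of $k$ entries each, in decreasing order of magnitude. Then $\sum_{i\ge1}\|v^{(i)}\|\le\|v\|_1/(96q^{1/2})$ and
\[
\|v_S\|\le\|v^{(0)}\|\le2n^{-1/2}\|Xv\|+4\sum_{i\ge1}\|v^{(i)}\|,
\]
which gives (D3). If $R/n$ is small, then $gq\le ng^{1/2}$ by (\ref{g}), and a union bound over blocks with $u=n^{1/2}$ gives (D2) with $\Lambda=3$. By the Borel--Cantelli lemma, (D1) and (D3) hold almost surely for all large $n$, and so does (D2) if $R_n=o(n)$.

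If the second statement holds, then $R_n=o(n)$. Apply Theorem~\ref{upper} with $T_n=\max(C_0R_n,n^{1/2})$. The radius tends to zero and the bounds $3e^{-cT_n}$ are summable, which gives strong consistency.

If it fails, then $(p_nq_n)^{1/2}K_n^{-1/(2q_n)}/n$ is bounded away from zero along a subsequence. For a sufficiently small fixed $\epsilon<1/100$, the last assertion of Theorem~\ref{main} applies for large $n$ in this subsequence, with $T=n\epsilon^2/\sigma^2$ and $a=1$. It yields vectors $1_{S_n}$ at which the expected posterior mass of $B(1_{S_n},\epsilon)$ tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{gauss}]
By Lemma~\ref{doubling} the lists now have size at most $(CT/q)^q$. The lower bound follows as in Theorem~\ref{main}, with $T=cpK^{-1/q}$.

For the upper bound let $T$ be a large multiple of $R'$. By (\ref{g}), $T$ is then at least a large multiple of $gq$. Choose a block $J$ uniformly, set $\beta_j=0$ outside it, and give $\beta_J$ a density proportional to $\exp(-T^{1/2}\|\beta_J\|)$. This density is a scale mixture of the standard Gaussian law on $\mathbb R^J$, so the prior is of the required type.

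Let $\Pi_J$ be the prior law of $\delta$ given $J$. Let $\nu_J$ be the probability measure under which $\delta_J$ has the above density and $\delta_j=-\beta_j^0$ outside $J$. By the triangle inequality, $\Pi_J\le\exp\{T^{1/2}(2\|\delta\|-\|\beta^0\|)\}\nu_J$. Also $\Pi_J\ge\exp(-T^{1/2}\|\beta^0\|)\nu_J$ if $J$ contains the support $S$ of $\beta^0$. For such $J$, $\int\|\delta\|^2d\nu_J=|J|(|J|+1)/T\le2T$. Thus (\ref{denom}) holds with $T^{1/2}\|\beta^0\|$ in place of $\lambda\|\beta^0\|_1$.

With probability at least $3/4$, Gaussian concentration and a union bound give $\|\xi_{J\cup S}\|\le T^{1/2}$ for all blocks, where $\xi=X^{\mathrm T}z$. On this event, for $\delta$ supported on $J\cup S$,
\[
\frac{\|\delta\|^2}{4\Lambda^2}+\ip\xi\delta-\frac{\|X\delta\|^2}2+2T^{1/2}\|\delta\|\le3T^{1/2}\|\delta\|-\frac{\|\delta\|^2}{4\Lambda^2}\le9\Lambda^2T .
\]
The posterior expectation of $\exp\{\|\delta\|^2/(4\Lambda^2)\}$ is then at most $e^{CT}$. Markov's inequality and $\|\delta\|_X^2\le2\Lambda^2\|\delta\|^2$ give $\epsilon(\Pi)^2\le CT$.
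\end{proof}

\begin{proof}[Proof of Corollary~\ref{info}]
By Theorem~\ref{list}, the event $S\in\cL(P_{\gamma^*})$ has probability $\alpha_1\ge\alpha-e^{-T}$. Under the product of the marginal laws of $S$ and $\gamma^*$, its probability is $\alpha_0\le(CT/q)^{2q}/\binom pq\le\{T^2/(c^2pq)\}^q\le1$, where $c=1/C$. By the data processing inequality, the mutual information is at least $\alpha_1\log(1/\alpha_0)-\log2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{hyper}]
If the expected posterior mass at $S$ exceeds $e^{-T}$, the proof of Theorem~\ref{list} shows that some $P_\gamma$ satisfies (\ref{dbl}) with $\tau=1$ and $t=8T$. Both balls in (\ref{dbl}) lie in $[-2,2]^p$. A fixed grid of $\lceil L\rceil^h$ points contains a point $\gamma'$ with $\|\gamma-\gamma'\|_\infty\le1/L$, and $P_{\gamma'}$ satisfies (\ref{dbl}) with $t=8T+2\le10T$. Apply Lemma~\ref{doubling} at each grid point.
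\end{proof}

\begin{proof}[Proof of Theorem~\ref{euclid}]
For a log-concave prior $P$, the function $m(y)=\int e^{-\|y-X\beta\|^2/2}dP$ is log-concave. Completing the square gives
\[
\int\left\{\frac{dP(\cdot\mid y')}{dP(\cdot\mid y)}\right\}^2dP(\cdot\mid y)=e^{\|y-y'\|^2}\,\frac{m(y)\,m(2y'-y)}{m(y')^2}\le e^{\|y-y'\|^2}.
\]
By the Cauchy--Schwarz inequality, for every Borel set $B$,
\begin{equation}\label{transfer}
P(B\mid y)\ge P(B\mid y')^2e^{-\|y-y'\|^2}.
\end{equation}

Put $\kappa=1+q^{-1}\log K$, $M^2=5000\kappa$ and $C_3=e^7C_1^2$, and define $T$ and $A$ by
\[
A=720\Lambda^4M^2T^2/q^2=p/(C_3qK^{1/q}).
\]
Then $T=c(pq)^{1/2}K^{-1/(2q)}\kappa^{-1/2}$. In view of (\ref{minimax}), it suffices to treat the case $T\ge q$ and to prove the assertion for the squared radius $T$.

Let $\epsilon=T^{1/2}$, $a=M\epsilon/q^{1/2}$ and $x_S=a1_S$, and let $B_S$ be the Euclidean ball of radius $\epsilon$ around $x_S$. Fix $z$, put $y_S=Xx_S+z$, and let $\cF_k$ consist of the sets $S$ of size $q$ with $P_k(B_S\mid y_S)\ge e^{-T}$.

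If $S_0\in\cF_k$, put $D=\|\beta-x_{S_0}\|/\epsilon$, and let $\mu$ be the log-concave probability measure proportional to $e^{-2TD}P_k(\cdot\mid y_{S_0})$. Its normalizing constant lies in $[e^{-3T},1]$. Hence $\mu(D>3/2+u)\le e^{-2u}$, and its coordinate variances have sum at most $V=5T$. For $S\in\cF_k$ we have $\|y_S-y_{S_0}\|^2\le4\Lambda^2M^2T$, and $D\le3M$ on $B_S$. By (\ref{transfer}),
\[
\mu(B_S)\ge\exp\{-(2+4\Lambda^2M^2+6M)T\}\ge e^{-H},\qquad H=12\Lambda^2M^2T .
\]
Lemma~\ref{count} applies with $\rho=\epsilon$, $d_0=q/(2\kappa)$ and the value of $A$ defined above. Since $K^{1/(2\kappa)}\le e^{q/2}$,
\[
\sum_k|\cF_k|\le K(C_1A)^q(C_3K^{1/q})^{q/(2\kappa)}\le(p/q)^q(C_1e^{1/2}C_3^{-1/2})^q\le e^{-3q}\binom pq .
\]
If $S$ lies in no $\cF_k$, then $Q(B_S\mid y_S)\le e^{-T}$, whatever the weights. For every $z$, the average of $Q(B_S\mid y_S)$ over $S$ is thus at most $e^{-T}+e^{-3q}<1/2$. Integrating over $z$ shows that some $S$ satisfies $E_{x_S}Q(B_S\mid y)<1/2$.
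\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Agapiou, S. \& Wang, S. (2024). Laplace priors and spatial inhomogeneity in Bayesian inverse problems. \emph{Bernoulli} \textbf{30}, 878--910.

Armagan, A., Dunson, D. B., Lee, J., Bajwa, W. U. \& Strawn, N. (2013). Posterior consistency in linear models under shrinkage priors. \emph{Biometrika} \textbf{100}, 1011--18. arXiv:1104.4135.

Bhattacharya, A., Dunson, D. B., Pati, D. \& Pillai, N. S. (2016). Sub-optimality of some continuous shrinkage priors. \emph{Stoch. Proces. Appl.} \textbf{126}, 3828--42.

Borell, C. (1974). Convex measures on locally convex spaces. \emph{Ark. Mat.} \textbf{12}, 239--52.

Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. \emph{Electron. J. Statist.} \textbf{2}, 1281--99.

Castillo, I., Schmidt-Hieber, J. \& van der Vaart, A. W. (2015). Bayesian linear regression with sparse priors. \emph{Ann. Statist.} \textbf{43}, 1986--2018.

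Dalalyan, A. S., Grappin, E. \& Paris, Q. (2018). On the exponentially weighted aggregate with the Laplace prior. \emph{Ann. Statist.} \textbf{46}, 2452--78.

Foucart, S. \& Rauhut, H. (2013). \emph{A Mathematical Introduction to Compressive Sensing}. New York: Birkh\"auser.

Gao, C., van der Vaart, A. W. \& Zhou, H. H. (2020). A general framework for Bayes structured linear models. \emph{Ann. Statist.} \textbf{48}, 2848--78.

Massart, P. (2007). \emph{Concentration Inequalities and Model Selection}. Berlin: Springer.

Mendelson, S. \& Vershynin, R. (2003). Entropy and the combinatorial dimension. \emph{Invent. Math.} \textbf{152}, 37--55.

Pajor, A. (1985). \emph{Sous-espaces $\ell_1^n$ des espaces de Banach}. Paris: Hermann.

Park, T. \& Casella, G. (2008). The Bayesian lasso. \emph{J. Am. Statist. Assoc.} \textbf{103}, 681--6.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} \textbf{34}, 335--43.

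Ro\v ckov\'a, V. (2023). Adaptive Bayesian predictive inference in high-dimensional regression. arXiv:2309.02369.

Song, Q. \& Liang, F. (2023). Nearly optimal Bayesian shrinkage for high-dimensional regression. \emph{Sci. China Math.} \textbf{66}, 409--42.

Sparks, D. K., Khare, K. \& Ghosh, M. (2015). Necessary and sufficient conditions for high-dimensional posterior consistency under $g$-priors. \emph{Bayesian Anal.} \textbf{10}, 627--64.

van der Pas, S. L., Salomond, J.-B. \& Schmidt-Hieber, J. (2016). Conditions for posterior contraction in the sparse normal means problem. \emph{Electron. J. Statist.} \textbf{10}, 976--1000.

\endgroup

\end{document}
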